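\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
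\newcommand{\cN}{\mathcal{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\begin{frontmatter}
\title{Partial impulse elimination in linear descriptor systems by output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when output feedback can remove all impulses from a prescribed output of a linear time-invariant, possibly rectangular, descriptor system, while the other variables may remain impulsive. Controllers are regular descriptor systems whose equations are independent of those of the plant. Such a controller exists if, and only if, the plant is partially impulse observable and satisfies three rank conditions. In contrast to the classical case of the full semistate, the controller may have to differentiate the measurement. An ODE controller exists if, and only if, in addition, finitely many inequalities between subspaces of Wong type hold. In general we find the least number of differentiators and the least number of chains of differentiators, and construct one controller attaining both. For regular, stabilizable and detectable plants this controller can also be made stabilizing.
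\end{abstract}

\begin{keyword}
Linear descriptor systems, Partial impulse observability, Impulse elimination, Output feedback, Wong sequences
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let a plant be given by the descriptor system
\begin{equation}\label{plant}
E\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,
\end{equation}
with $E,A\in\R^{m\times n}$, $B\in\R^{m\times q}$, $C\in\R^{p\times n}$ and $L\in\R^{r\times n}$. Here $u$ is the control, $y$ is the measurement, and $z$ collects the variables that must be protected from impulses. The pencil $P=sE-A$ need not be regular or square. As in \cite{JBT}, a solution is a piecewise-smooth distribution \cite{Trenn} that satisfies the equations on $[0,\infty)$ and has an arbitrary past. Its impulsive part at time $t$ is written $x[t]$.

\begin{definition}[\cite{Darouach,JBT}]
The triple $(E,A,C)$ is \emph{partially impulse observable with respect to $L$} if every solution of \eqref{plant} with $u=0$ and $y[t]=0$ for all $t\ge0$ satisfies $z[t]=0$ for all $t\ge0$.
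\end{definition}

Darouach introduced this property for the design of functional observers. Jaiswal, Berger and Tomar \cite{JBT} corrected his test and characterized the property by a rank condition and by a Wong sequence. The special case $L=I$, impulse observability, has a second classical role. Recall that $(E,A,B)$ is impulse controllable if $\im E+A\ker E+\im B=\R^m$.

\begin{theorem}[see \cite{Dai}]\label{classical}
Let $P$ be regular. There is a feedback $u=Ky$ for which the closed loop is regular and $x$ is impulse free in every solution if, and only if, $(E,A,B)$ is impulse controllable and $(E,A,C)$ is impulse observable.
\end{theorem}

We ask what replaces this theorem when only $z$ has to be impulse free. Is partial impulse observability, together with a condition on the actuators, enough? To answer this we allow controllers
\begin{equation}\label{ctrl}
E_c\dot w=A_cw+B_cy,\qquad u=C_cw+D_cy,
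\end{equation}
where $sE_c-A_c$ is a regular pencil of size $n_c\ge0$. The transfer matrix is $K=C_c(sE_c-A_c)^{-1}B_c+D_c$. We speak of an \emph{ODE controller} if $E_c=I$. A nilpotent Jordan block of size $k+1\ge2$ in the Weierstrass form of $sE_c-A_c$ is called a \emph{chain} of $k$ \emph{differentiators}. The total number of differentiators is thus $\rank E_c-\deg\det(sE_c-A_c)$.

\begin{definition}\label{def:elim}
The controller \eqref{ctrl} is \emph{eliminating} if $\nrank(P-BKC)=\nrank[P,\ B]$ and every solution of \eqref{plant}, \eqref{ctrl} satisfies $z[t]=0$ for all $t\ge0$.
\end{definition}

Here $\nrank$ is the rank over $\R(s)$. The rank requirement says that the controller equations are independent of the plant equations, that is, the interconnection is regular in the sense of Willems \cite{Willems}. For a regular plant it just means that the closed loop is regular. The initial values of the controller are arbitrary too.

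Theorem~\ref{main} below decides when an eliminating controller exists. For regular plants the conditions separate into one on the sensors, which is partial impulse observability, and one on the actuators. For ODE controllers separation fails, and further inequalities
\[
\dim\cZ_j+\dim\cU_j\le q,\qquad j=0,\dots,n,
\]
are needed, where $\cZ_j$ and $\cU_j$ are computed from sequences that continue the Wong sequence of \cite{JBT}. The largest violation of these inequalities is the least number of chains in an eliminating controller. We also find the least number of differentiators. The main step is to show that, up to a unimodular factor, all eliminating controllers lie in one explicit linear space, and that a generic member of this space is optimal.

Earlier results on impulse elimination \cite{Dai,Kucera,Hou,ShiZhang} ask for the whole semistate to be impulse free. Proper compensators for nonproper plants are designed in \cite{BO} under the requirement that the whole loop be proper and stable. Similarly, \cite{VB} and \cite[Ch.~6]{Borisevich} implement a prescribed behavior by an interconnection in which the McMillan degrees add. No such requirement on the whole loop is made here. The closest relatives of our problem are the extended regulator problem \cite[Ch.~6]{Wonham} and stabilization by partial interconnection \cite{BT}, in which only a prescribed variable must tend to zero. Conditions (a) and (b) of Theorem~\ref{main} are the counterparts at $s=\infty$ of their detectability and stabilizability conditions. To our knowledge, the coupling inequalities and the two minima are new. The use of duality with an injective signal module is borrowed from \cite{Matlis,BO}.

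Section~\ref{prelim} translates the problem into algebra. Section~\ref{count} shows that separation fails for ODE controllers. The main result and its consequences are proved in Section~\ref{mainsec}. Examples follow in Section~\ref{examples}, and Section~\ref{conc} concludes.

We write $\cO$ for the ring of proper real rational functions and put $\tau=1/s$. Every nonzero $g\in\cO$ is a unit times a power $\tau^{\ord g}$, and $\ord0=\infty$. A matrix is \emph{unimodular} if it is invertible over $\cO$. We use the Smith form over $\cO$, and Nakayama's lemma: elements of a finitely generated module $X$ generate it if their classes span $X/\tau X$. Dimensions are taken over $\R$, and $\deg0=-\infty$. For a subspace $\cS$, $E^{-1}\cS$ is its preimage under $E$.

\section{Preliminaries}\label{prelim}

We identify an impulse $\sum_i f_i\delta_t^{(i)}$ with the polynomial $f=\sum_i f_is^i$. The space $\cI=\R[s]\cong\R(s)/\tau\cO$ is an $\cO$-module, in which $g\cdot f$ is the polynomial part of $gf$. Multiplication by $\tau$ is surjective on $\cI$, and $\tau^k\cdot f=0$ means $\deg f<k$.

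Given real matrices $\cE,\cA$ with $l$ columns, choose an invertible real $T$ such that $T\cE$ consists of $\rank\cE$ independent rows followed by zero rows. Put $\Delta=\diag(\tau I_{\rank\cE},I)\,T$. Then $\Delta(s\cE-\cA)$ is proper.

\begin{lemma}\label{lm:imp}
For $f\in\cI^l$ the following are equivalent:
\begin{enumerate}[(i)]
\item $f=\xi[t]$ for some solution $\xi$ of $\cE\dot\xi=\cA\xi$ and some $t\ge0$;
\item the polynomial $(s\cE-\cA)f$ is a constant vector in $\im\cE$;
\item $\big(\Delta(s\cE-\cA)\big)\cdot f=0$.
\end{enumerate}
In this case there is a solution with $\xi[0]=f$ and no other impulse.
\end{lemma}

\begin{proof}
Taking impulsive parts in the equation gives $(s\cE-\cA)\xi[t]=\cE(\xi(t-)-\xi(t+))$. Conversely, if $(s\cE-\cA)f=\cE a$, then $\xi=a\mathbf 1_{(-\infty,0)}+\sum_if_i\delta_0^{(i)}$ is a solution. Finally, (ii) and (iii) both say that the first $\rank\cE$ entries of $T(s\cE-\cA)f$ are constant and the others vanish. \qed
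\end{proof}

Apply this to $\cE=[E,\ 0]$ and $\cA=[A,\ B]$, and put $R=\Delta[P,\ -B]$. The impulses of the plant form the module
\[
\cJ=\{(x,u)\in\cI^{n+q}\mid R\cdot(x,u)=0\}.
\]
In terms of coefficients, $(x,u)\in\cJ$ means
\begin{equation}\label{coef}
Ax_0+Bu_0\in\im E,\qquad Ex_i=Ax_{i+1}+Bu_{i+1}\quad(i\ge0).
\end{equation}

Let $H=\cO^{1\times(n+q)}/\cO^{1\times m}R$. Each $h\in H$ defines a map $\cJ\to\cI$, and this identifies $\cJ$ with $\Hom(H,\cI)$. For a submodule $X\subseteq H$, let $X^\perp$ be the set of elements of $\cJ$ annihilated by $X$. The next lemma is a special case of Matlis duality \cite{Matlis}.

\begin{lemma}\label{lm:dual}
Let $X_1,X_2$ be submodules of $H$. Then $X_1\subseteq X_2$ if, and only if, $X_2^\perp\subseteq X_1^\perp$. If, moreover, $X_2/X_1$ is finite dimensional, then $\dim X_2/X_1=\dim X_1^\perp/X_2^\perp$.
\end{lemma}

\begin{proof}
The module $\cI$ is divisible, hence injective. So $X_1\subseteq X_2$ implies $X_1^\perp/X_2^\perp\cong\Hom(X_2/X_1,\cI)$. Now $X_2/X_1$ is a sum of cyclic modules, $\dim\Hom(\cO/\tau^k\cO,\cI)=k$, and $\Hom(\cO,\cI)\ne0$. This gives the dimension formula and shows that a strict inclusion stays strict under $\perp$. Applying the latter fact to $X_2\subseteq X_1+X_2$ gives the nontrivial half of the first claim. \qed
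\end{proof}

Let $\bu$, $\by$ and $\bz$ be the columns formed by the classes in $H$ of the rows of $[0,\ I]$, $[C,\ 0]$ and $[L,\ 0]$. Let $U$, $Y$ and $Z$ be the submodules generated by their entries, and put $V=U+Y$. By Lemma~\ref{lm:imp}, partial impulse observability means $V^\perp\subseteq Z^\perp$. Hence
\begin{equation}\label{PIO}
(E,A,C)\text{ is partially impulse observable with respect to }L\iff Z\subseteq V.
\end{equation}
The rank of the submodule generated by the rows of a proper matrix $M$ is
\begin{equation}\label{rk}
\nrank\begin{bmatrix}R\\ M\end{bmatrix}-\nrank R .
\end{equation}

Next we describe controllers. A pair $[D,\ N]\in\cO^{q\times(q+p)}$ with $\det D\ne0$ \emph{represents} the controller \eqref{ctrl} if $K=D^{-1}N$ and the impulses $(u[t],y[t])$ occurring in solutions of \eqref{ctrl} are exactly the solutions of $D\cdot u=N\cdot y$. This property is preserved by unimodular left factors. For an ODE controller, Lemma~\ref{lm:imp} gives $w=(sI-A_c)^{-1}B_c\cdot y$, so $[I,\ K]$ represents it.

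\begin{lemma}\label{lm:ctrl}
Every controller is represented by some pair $[D,\ N]$, and then it has at least $\corank D(\infty)$ chains and at least $\ord\det D$ differentiators. Conversely, every pair with $\det D\ne0$ represents a controller for which both bounds are equalities. If $D$ is unimodular, it represents an ODE controller.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:imp}, the impulses of \eqref{ctrl} are given by
\[
R_c\cdot w=S_c\cdot y,\qquad C_cw=u-D_cy,\qquad\text{where } [R_c,\ S_c]=\Delta_c[sE_c-A_c,\ B_c].
\]
Choose a unimodular matrix that transforms $\left[\begin{smallmatrix}R_c\\ C_c\end{smallmatrix}\right]$ into $\left[\begin{smallmatrix}M_1\\ 0\end{smallmatrix}\right]$ with $M_1$ square, and let $[F,\ D]$ be its last $q$ rows. The matrix $M_1$ is nonsingular, so by the Smith form it maps $\cI^{n_c}$ onto itself. Hence the equations are solvable for $w$ exactly when $D\cdot u=N\cdot y$, where $N=DD_c-FS_c$. Since $[F,\ D]=D[-C_cR_c^{-1},\ I]$ has full row rank, $D$ is nonsingular, and $N=DK$.

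A chain of $k$ differentiators with input $v$ has the equations
\begin{equation}\label{chain}
0=\omega_0-v,\qquad \dot\omega_{i-1}=\omega_i\quad(i=1,\dots,k).
\end{equation}
Its impulses satisfy $\omega_i=\tau^{k-i}\cdot\omega_k$ and $\tau^k\cdot\omega_k=v$. By the Weierstrass form, the kernel of $R_c$ on $\cI^{n_c}$ is therefore a direct sum with one summand $\cO/\tau^k\cO$ for each chain of $k$ differentiators. Setting $y=0$ shows that $\ker D=C_c\ker R_c$ is a quotient of this module. By the Smith form, $\ker D$ has dimension $\ord\det D$ and needs $\corank D(\infty)$ generators. This proves the bounds.

Conversely, write $D=T_1\Lambda T_2$ with $T_1,T_2$ unimodular and $\Lambda=\diag(\tau^{k_i})$. Connect in series an ODE realization of $T_1^{-1}N$, a chain \eqref{chain} with output $\omega_{k_i}$ in each channel with $k_i>0$, and an ODE realization of $T_2^{-1}$. The resulting pencil is block triangular and regular, and the transfer matrix is $D^{-1}N$. The impulses obey $\Lambda T_2\cdot u=T_1^{-1}N\cdot y$. For $y=0$ they form a module isomorphic to $\ker\Lambda$, so both bounds are attained. If $D$ is unimodular, no chain is used. \qed
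\end{proof}

\begin{lemma}\label{lm:elim}
A controller represented by $[D,\ N]$ is eliminating if, and only if, the $q$ entries of $D\bu-N\by$ are linearly independent over $\cO$ and generate a module $X$ with $Z\subseteq X$.
\end{lemma}

\begin{proof}
By a Schur complement,
\[
\nrank\begin{bmatrix}P&-B\\ -NC&D\end{bmatrix}=q+\nrank(P-BKC).
\]
In view of \eqref{rk}, the rank requirement in Definition~\ref{def:elim} is thus equivalent to independence. For the closed loop, condition (ii) of Lemma~\ref{lm:imp} splits into the corresponding conditions for plant and controller. So the impulses $(x[t],u[t])$ of the closed loop form the set $X^\perp$. Finally, $X^\perp\subseteq Z^\perp$ means $Z\subseteq X$ by Lemma~\ref{lm:dual}. \qed
\end{proof}

\section{Counterexample}\label{count}

Theorem~\ref{classical} suggests that output feedback should succeed whenever the sensors and the actuators are separately adequate. For ODE controllers this is false. Fix $k\ge0$ and consider the regular plant
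\begin{equation}\label{ex}
\begin{aligned}
0&=d_0,&\qquad \dot d_{i-1}&=d_i\quad(i=1,\dots,k+1),&\qquad y&=v_0,\\
0&=v_0-d_{k+1}-u,&\dot v_i&=v_{i-1}\quad(i=1,\dots,k),&z&=v_k.
\end{aligned}
\end{equation}
By Lemma~\ref{lm:imp}, its impulses are parametrized by $u$ and $d=d_{k+1}$, subject only to $\deg d\le k$, and
\begin{equation}\label{eximp}
y=d+u,\qquad z=\tau^k\cdot y.
\end{equation}
If $u=y=0$, then all impulses vanish, so the plant is even impulse observable. The actuator is adequate as well: the state feedback $u=-d_{k+1}$ gives a regular closed loop with $v_0=0$, and $z$ is impulse free.

Now take any ODE controller, with transfer function $K$. Then $y=s^k$, $u=K\cdot s^k$ and $d=y-u$ satisfy the impulse equations of both the plant and the controller. So the closed loop has a solution with $z[0]=\delta_0$, and no ODE controller is eliminating.

On the other hand, $u=\dot y$ gives a regular closed loop with $\tau\cdot u=y$. Then $(1-\tau)\cdot y=-\tau\cdot d$, hence $\deg y<k$ and $z=0$. One differentiator is therefore necessary and sufficient.

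\section{Main result}\label{mainsec}

For $j\ge0$ define
\begin{align*}
\cZ_j&=\{Lx_0\mid (x,u)\in\cJ,\ \deg Lx\le0,\ \deg u\le j,\ \deg Cx\le j\}\subseteq\R^r,\\
\cU_j&=\{u_j\mid (x,u)\in\cJ,\ Lx=0,\ \deg u\le j,\ \deg Cx<j\}\subseteq\R^q.
\end{align*}
Thus $\cZ_j$ contains the directions of the pure Dirac impulses in $z$ that occur while $u$ and $y$ carry no derivative of $\delta$ beyond the $j$th. The space $\cU_j$ contains the directions in which $u$ can carry $\delta^{(j)}$ as its leading term while $z$ has no impulse and $y$ has only impulses of lower order. The $\cZ_j$ increase, and their union $\cZ_*$ does not depend on $C$. Multiplying $(x,u)$ by $\tau$ shows that the $\cU_j$ decrease.

These spaces are easy to compute. Let $\cW^*$ be the limit of
\[
\cW^0=\{0\},\qquad \cW^{j+1}=E^{-1}A(\cW^j\cap\ker C).
\]
This is the Wong sequence used in \cite{JBT}, where partial impulse observability is shown to be equivalent to $\cW^*\cap\ker C\cap A^{-1}(\im E)\subseteq\ker L$. Define two further sequences by
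\begin{align*}
\cS^0&=\cW^*,&\cS^{j+1}&=E^{-1}\big(A(\cS^j\cap\ker L)+\im B\big),\\
\cT^0&=\R^n,&\cT^{j+1}&=\ker L\cap A^{-1}(E\cT^j+\im B).
\end{align*}

\begin{proposition}\label{wong}
If $(E,A,C)$ is partially impulse observable with respect to $L$, then
\[
\cZ_j=L\big(\cS^j\cap A^{-1}(\im E+\im B)\big),\qquad
\cU_j=B^{-1}\big(E\cT^j+A(\cW^*\cap\ker C\cap\ker L)\big).
\]
Moreover, $\cZ_j=\cZ_*$ and $\cU_j=\cU_n$ for all $j\ge n$.
\end{proposition}

\begin{proof}
A vector $x_j$ lies in $\cW^*$ exactly when it can be continued by a finitely supported sequence $x_{j+1},x_{j+2},\dots$ in $\ker C$ with $Ex_i=Ax_{i+1}$ for $i\ge j$. The terms $x_i$, $i>j$, of such a continuation lie in $\cW^*\cap\ker C\cap A^{-1}(\im E)\subseteq\ker L$. In particular $\cS^0\subseteq\cS^1$.

For $\cZ_j$, it remains to impose \eqref{coef} for $i<j$, together with $Lx_1=\dots=Lx_j=0$. Going down from $x_j\in\cS^0$, the possible values of $x_0$ are those in $\cS^j$ with $Ax_0\in\im E+\im B$.

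For $\cU_j$, write the first condition of \eqref{coef} as $Ax_0+Bu_0=Ex_{-1}$. Going up from $x_{-1}\in\cT^0$ under the constraints $Lx_0=\dots=Lx_{j-1}=0$, the possible values of $x_{j-1}$ form $\cT^j$. The remaining conditions are $Bu_j=Ex_{j-1}-Ax_j$ and $x_j\in\cW^*\cap\ker C\cap\ker L$.

Both recursions are monotone, with $\cS^0\subseteq\cS^1$ and $\cT^0\supseteq\cT^1$. So they are stationary after at most $n$ steps. \qed
\end{proof}

We introduce the integers
\[
\rho=\nrank\begin{bmatrix}P&B\\ L&0\end{bmatrix}-\nrank[P,\ B],\qquad
\kappa=\max\Big\{0,\ \max_{j\ge0}\,(\dim\cZ_j+\dim\cU_j-q)\Big\}.
\]
For a regular plant, $\rho$ is the rank of the transfer matrix from $u$ to $z$. For $i\ge1$ put
\[
\lambda_i=\min\{j\ge0\mid\dim\cZ_j\ge i\},
\]
with $\min\emptyset=\infty$. Define the modules
\[
\cG_j=\{[\alpha,\ \beta]\in\cO^{1\times(q+p)}\mid\tau^j(\alpha\bu-\beta\by)\in Z\},\qquad \cG_\infty=\cO^{1\times(q+p)}.
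\]
They increase with $j$. Explicitly, $[\alpha,\ \beta]\in\cG_j$ if $\tau^j[-\beta C,\ \alpha]$ is a proper combination of the rows of $R$ and $[L,\ 0]$, so generators of $\cG_j$ can be read off from a Smith form. The linear space announced in the introduction is
\[
\cG=\{[D,\ N]\in\cO^{q\times(q+p)}\mid\text{the $i$th row lies in }\cG_{\lambda_i},\ i=1,\dots,q\}.
\]
Let $G_i$ be a matrix whose rows generate $\cG_{\lambda_i}$. For real row vectors $\theta=(\theta_1,\dots,\theta_q)$, let $[D_\theta,\ N_\theta]\in\cG$ have the rows $\theta_iG_i$. Finally, put
\[
\gamma=\min\{\ord\det D\mid[D,\ N]\in\cG\}.
\]
Since the determinant is multilinear, this minimum is attained by picking one row from each $G_i$.

The following lemma connects $\cZ_j$ and $\cU_j$ with the modules of Section~\ref{prelim}. Let $F_j$ be the image of $Z\cap\tau^jV$ in $Z/\tau Z$.

\begin{lemma}\label{lm:dict}
We have $\dim\cZ_*=\dim Z/\tau Z$, and $\dim\cZ_j$ is the codimension of $F_{j+1}$ in $Z/\tau Z$. Moreover,
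\[
\{\alpha(\infty)\mid[\alpha,\ \beta]\in\cG_j\}=\{a\in\R^{1\times q}\mid a\,\cU_j=0\}.
\]
\end{lemma}

\begin{proof}
The map $(x,u)\mapsto Lx$ sends $(\tau Z)^\perp$ onto $\cZ_*$ with kernel $Z^\perp$. It also sends $(\tau Z+\tau^{j+1}V)^\perp$ onto $\cZ_j$ with kernel $(Z+\tau^{j+1}V)^\perp$. The first two claims follow from Lemma~\ref{lm:dual} and
\[
(Z+\tau^{j+1}V)/(\tau Z+\tau^{j+1}V)\cong Z/(\tau Z+Z\cap\tau^{j+1}V).
\]
A real row $a$ equals $\alpha(\infty)$ for some $[\alpha,\ \beta]\in\cG_j$ exactly when $\tau^ja\bu\in Z+\tau^jY+\tau^{j+1}U$. By Lemma~\ref{lm:dual}, this means that $\tau^j\cdot au=0$ for all $(x,u)\in\cJ$ with $Lx=0$, $\deg Cx<j$ and $\deg u\le j$. For such impulses $\tau^j\cdot au=au_j$. \qed
\end{proof}

The next lemma is the nested case of Rado's transversal theorem \cite{Rado}, applied to our subspaces.

\begin{lemma}\label{lm:corank}
If $\dim\cZ_*\le q$, then $\min\{\corank D(\infty)\mid[D,\ N]\in\cG\}=\kappa$.
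\end{lemma}

\begin{proof}
Put $\cU_\infty=\{0\}$ and $\cN_i=\{a\mid a\,\cU_{\lambda_i}=0\}$, so that $\cN_1\subseteq\dots\subseteq\cN_q$. By Lemma~\ref{lm:dict}, $D(\infty)$ ranges over all matrices whose $i$th row lies in $\cN_i$. Their first $i$ rows lie in $\cN_i$, so their corank is at least $i-\dim\cN_i$.

Choose the rows successively, each outside the span of its predecessors whenever possible. If this is always possible, the corank is zero. Otherwise let $i$ be the last index at which it is impossible. Then the first $i$ rows span $\cN_i$, and the corank is $i-\dim\cN_i$. Hence the minimum equals
\[
\max\Big\{0,\ \max_{1\le i\le q}\,(i+\dim\cU_{\lambda_i}-q)\Big\}.
\]
Terms with $\lambda_i=\infty$ are nonpositive, and otherwise $i\le\dim\cZ_{\lambda_i}$. So the minimum is at most $\kappa$. Conversely, if $i=\dim\cZ_j\ge1$, then $i\le q$ and $\lambda_i\le j$, whence $i+\dim\cU_{\lambda_i}\ge\dim\cZ_j+\dim\cU_j$. Indices $j$ with $\cZ_j=\{0\}$ give nonpositive terms in $\kappa$. \qed
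\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{main}
The plant \eqref{plant} has an eliminating controller if, and only if, the following conditions hold:
\begin{enumerate}[(a)]
\item $(E,A,C)$ is partially impulse observable with respect to $L$;
\item $\dim\cZ_*=\rho$;
\item $\nrank[P,\ B]\le\nrank\begin{bmatrix}P\\ C\end{bmatrix}\le\nrank\begin{bmatrix}P&B\\ C&0\\ L&0\end{bmatrix}-\rho$.
\end{enumerate}
If they hold, then:
\begin{enumerate}[(i)]
\item Every eliminating controller is represented by a pair in $\cG$. It has at least $\kappa$ chains and at least $\gamma$ differentiators.
\item For all $\theta$ outside a proper algebraic subset, $[D_\theta,\ N_\theta]$ represents an eliminating controller with exactly $\kappa$ chains and exactly $\gamma$ differentiators.
\item An eliminating ODE controller exists if, and only if,
\begin{equation}\label{coupling}
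\dim\cZ_j+\dim\cU_j\le q\qquad\text{for } j=0,\dots,n.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first translate the conditions. By \eqref{PIO}, (a) means $Z\subseteq V$. By \eqref{rk}, $\rank Z=\rho$. A finitely generated $\cO$-module $Z$ is free exactly when $\dim Z/\tau Z=\rank Z$. So, by Lemma~\ref{lm:dict}, (b) means that $Z$ is free.

Let $\Gamma=\{\alpha\in\cO^{1\times q}\mid\alpha\bu\in Y+Z\}$, which is the set of first components of elements of $\cG_0$. Under (a) we have $\cO^{1\times q}/\Gamma\cong V/(Y+Z)$. Then \eqref{rk} gives
\[
\rank V=q+\nrank\begin{bmatrix}P\\ C\end{bmatrix}-\nrank[P,\ B],\qquad
\rank\Gamma=\nrank\begin{bmatrix}P&B\\ C&0\\ L&0\end{bmatrix}-\nrank\begin{bmatrix}P\\ C\end{bmatrix}.
\]
Thus, under (a), condition (c) means $\rank V\ge q$ and $\rank\Gamma\ge\rho$.

Under (a) and (b), we have $\dim F_0=\rho$ and $\dim F_j=\rho-\dim\cZ_{j-1}$ for $j\ge1$. Also, $\lambda_i$ is finite exactly for $i\le\rho$. Hence, for $1\le i\le\rho$ and $j\ge0$,
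\begin{equation}\label{height}
\dim F_j\ge\rho-i+1\iff j\le\lambda_i .
\end{equation}

\emph{Necessity and (i).} Let $[D,\ N]$ represent an eliminating controller. By Lemma~\ref{lm:elim}, the entries of $D\bu-N\by$ form a basis of a module $X$ with $Z\subseteq X\subseteq V$. This gives (a), (b), $\rho\le q$ and $\rank V\ge q$.

Apply the Smith form to the inclusion $Z\subseteq X$. After multiplying $[D,\ N]$ from the left by a unimodular matrix, the entries $v_1,\dots,v_q$ of $D\bu-N\by$ are such that
\[
\tau^{\mu_1}v_1,\ \dots,\ \tau^{\mu_\rho}v_\rho
\]
is a basis of $Z$ for some $0\le\mu_1\le\dots\le\mu_\rho$. The last $\rho-i+1$ of these elements lie in $Z\cap\tau^{\mu_i}V$ and are independent modulo $\tau Z$. By \eqref{height}, $\mu_i\le\lambda_i$. Therefore $\tau^{\lambda_i}v_i\in Z$ for $i\le\rho$, which says that $[D,\ N]\in\cG$.

The first $\rho$ rows of $D$, multiplied by the respective $\tau^{\lambda_i}$, are independent elements of $\Gamma$. So (c) holds. The two lower bounds follow from Lemmas~\ref{lm:ctrl} and~\ref{lm:corank} and the definition of $\gamma$.

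\emph{Sufficiency and (ii).} Assume (a)--(c). Then $\rho\le\rank\Gamma\le q$. For $[D,\ N]\in\cG$ let $v_1,\dots,v_q$ again denote the entries of $D\bu-N\by$. Consider the following four functions on $\cG$:
\begin{itemize}
\item $\phi_1$ is the determinant of the classes of $\tau^{\lambda_1}v_1,\dots,\tau^{\lambda_\rho}v_\rho$ in a fixed basis of $Z/\tau Z$;
\item $\phi_2=v_1\wedge\dots\wedge v_q$, taken in the $q$th exterior power of $V\otimes_{\cO}\R(s)$;
\item $\phi_3$ is the class of $\det D$ in $\cO/\tau^{\gamma+1}\cO$;
\item $\phi_4$ is a minor of $D(\infty)$ of size $q-\kappa$ that does not vanish identically on $\cG$.
\end{itemize}
Empty determinants equal $1$. The function $\phi_4$ exists by Lemma~\ref{lm:corank}. We check that the other three do not vanish identically either.

By \eqref{height}, we can pick independent vectors in $F_{\lambda_\rho},\dots,F_{\lambda_1}$, one from each space, in this order. Lift them to elements $\tau^{\lambda_i}v_i\in Z$ with $v_i\in V$. By Nakayama's lemma these elements generate the free module $Z$ of rank $\rho$, so $v_1,\dots,v_\rho$ are independent. Since $\rank V\ge q$, they extend to independent $v_1,\dots,v_q\in V$. Writing $v_i=\alpha_i\bu-\beta_i\by$ gives an element of $\cG$ at which $\phi_1\ne0$ and $\phi_2\ne0$.

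Since $\rank\Gamma\ge\rho$, there are $\rho$ rows in $\cG_0$ with independent first components. They may serve as the first $\rho$ rows of an element of $\cG$, and the other rows are unrestricted. So some element of $\cG$ has $\det D\ne0$. Hence $\gamma$ is finite and $\phi_3$ is not identically zero.

Each $\phi_l$ is $\cO$-multilinear in the rows on which it depends. It is therefore nonzero for some choice of one row from each $G_i$. Consequently, $\theta\mapsto\phi_l(D_\theta,N_\theta)$ is a nonzero polynomial map into a finite-dimensional real space. Outside a proper algebraic subset, all four maps are nonzero at once.

Fix such a $\theta$. By $\phi_1\ne0$ and Nakayama's lemma, the module generated by the $v_i$ contains $Z$. By $\phi_2\ne0$, the $v_i$ are independent. By $\phi_3\ne0$ and $\phi_4\ne0$, we have $\ord\det D_\theta=\gamma$ and $\corank D_\theta(\infty)=\kappa$. Lemma~\ref{lm:ctrl} provides a controller represented by $[D_\theta,\ N_\theta]$ with $\kappa$ chains and $\gamma$ differentiators. It is eliminating by Lemma~\ref{lm:elim}.

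\emph{(iii).} By Proposition~\ref{wong}, \eqref{coupling} is equivalent to $\kappa=0$. An ODE controller has no chain, so $\kappa=0$ is necessary by (i). If $\kappa=0$, then the matrix $D_\theta$ in (ii) is unimodular, and Lemma~\ref{lm:ctrl} yields an ODE controller. \qed
\end{proof}

For impulse controllable regular plants no coupling occurs, and Theorem~\ref{classical} extends directly.

\begin{corollary}\label{static}
Let $P$ be regular and $(E,A,B)$ impulse controllable. Then a static eliminating feedback $u=Ky$ exists if, and only if, $(E,A,C)$ is partially impulse observable with respect to $L$. In that case almost every $K$ is eliminating.
\end{corollary}

\begin{proof}
Necessity is part of Theorem~\ref{main}. Impulse controllability says that $R(\infty)$ has full row rank, so $H$ is free. Thus $V$ is free, and its rank is $q$ because $P$ is regular. Let $\bar U$ and $\bar Y$ be the coordinate matrices of $\bu$ and $\by$ in a basis of $V/\tau V$. Then $\bar Y$ is injective on $\ker\bar U$. Choose $K$ whose image is a complement of $\im\bar U$ and which is injective on $\bar Y\ker\bar U$. Then $\bar U-K\bar Y$ is invertible, and so this holds for almost every $K$. For all such $K$ the entries of $\bu-K\by$ form a basis of $V\supseteq Z$, and Lemma~\ref{lm:elim} applies. \qed
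\end{proof}

\begin{remark}
Taking $B=I$ gives a feedback characterization of the property studied in \cite{JBT}. For regular $P$, partial impulse observability holds exactly when some output injection $K$ makes $E\dot x=(A+KC)x$ regular with $Lx$ impulse free.
\end{remark}

\begin{remark}
For regular $P$, condition (c) always holds. Condition (a) does not involve $B$ and holds for $C=I$. Condition (b) does not involve $C$ and holds for $B=I$, since $H$ is then free. So an eliminating controller exists for $(B,C)$ exactly when one exists for $(B,I)$ and one exists for $(I,C)$. By Section~\ref{count}, this separation principle is false for ODE controllers.
\end{remark}

Finally, stability of the finite modes costs no additional differentiator.

\begin{theorem}\label{stab}
Let $P$ be regular, let (a) and (b) hold, and suppose that
\[
\rank[s_0E-A,\ B]=\rank\begin{bmatrix}s_0E-A\\ C\end{bmatrix}=n\qquad\text{for all } s_0\in\mathbb C \text{ with } \operatorname{Re}s_0\ge0.
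\]
Then there is an eliminating controller with $\kappa$ chains and $\gamma$ differentiators for which all finite eigenvalues of the closed loop have negative real part. If $\kappa=0$, it can be taken to be an ODE controller.
\end{theorem}

\begin{proof}
Take a pair $[D,\ N]$ from Theorem~\ref{main}(ii), and let $X$ be its module as in Lemma~\ref{lm:elim}. Both $V$ and $X$ have rank $q$, so $\tau^hV\subseteq\tau X$ for some $h\ge1$. By Nakayama's lemma, changing the entries of $[D,\ N]$ by elements of $\tau^h\cO$ changes $D\bu-N\by$ into another basis of $X$. Hence any controller represented by such a modified pair is eliminating.

In the series connection of Lemma~\ref{lm:ctrl}, replace $T_1^{-1}N$ and $T_2^{-1}$ by polynomial matrices in $1/(s+1)$ that agree with them modulo $\tau^h$. Realize these with all eigenvalues at $-1$. We obtain an eliminating controller with the same chains and no finite eigenvalue other than $-1$. Denote its pair again by $[D,\ N]$ and its transfer matrix by $K_0$.

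Add to its output the output of a filter $(s+1)^{-l}I_q$, realized with all eigenvalues at $-1$ and driven by a new input $\tilde u$. The closed loop with this filter is a regular system $(\tilde E,\tilde A,\tilde B,\tilde C)$ from $\tilde u$ to $y$. Its transfer matrix is
\[
\tilde G=(s+1)^{-l}\,C(P-BK_0C)^{-1}B,
\]
and we choose $l\ge h$ so large that $\tilde G$ is strictly proper. For $\operatorname{Re}s_0\ge0$, the blocks belonging to the controller and the filter are invertible at $s_0$. Eliminating them reduces the Hautus tests for this system to those for $(E,A+BK_0(s_0)C,B,C)$, which hold by assumption.

Hence the ODE part of the Weierstrass form of this system is stabilizable and detectable. Its transfer matrix is $\tilde G$, since $\tilde G$ has no polynomial part. Stabilize this ODE part by an observer-based ODE controller with state matrix $A_1$ and transfer matrix $K_1$, and apply the same controller from $y$ to $\tilde u$ in the full system. Up to nonzero constants, both loops have the characteristic polynomial
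\[
\det(s\tilde E-\tilde A)\,\det(sI-A_1)\,\det(I-K_1\tilde G),
\]
which is therefore Hurwitz.

The overall controller is the previous one in parallel with an ODE system, so it has the same chains. It is represented by $[D,\ N+(s+1)^{-l}DK_1]$, and it is eliminating because $l\ge h$. \qed
\end{proof}

\section{Illustrative examples}\label{examples}

\begin{example}
For the plant \eqref{ex} we have $q=\rho=1$. From \eqref{eximp},
\[
\cZ_j=\begin{cases}\{0\},&j<k,\\ \R,&j\ge k,\end{cases}\qquad
\cU_j=\begin{cases}\R,&j\le k,\\ \{0\},&j>k.\end{cases}
\]
Conditions (a)--(c) hold, and \eqref{coupling} fails for $j=k$ and for no other index. Thus $\kappa=1$, in agreement with Section~\ref{count}. Since $k$ is arbitrary, the test cannot be cut off at a depth independent of $n$. This parallels the finding of \cite{JBT} that Darouach's test of fixed depth does not decide partial impulse observability.
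\end{example}

\begin{example}
Let $y_1$ and $y_2$ be the last variables of two chains \eqref{chain} with $v=0$ and with $k=5$ and $k=2$, respectively. Let $z$ be generated from $u\in\R^2$ and $y$ by an ODE realization of
\[
z_1=\tau^2u_1-\tau y_1-y_2,\qquad z_2=\tau^5u_2-\tau^3y_1.
\]
This plant is regular but not impulse controllable. The module $V$ is generated by $\bu$ and $\by$ with the relations $\tau^5\by_1=\tau^2\by_2=0$. Its submodule $Z$ is free with basis
\[
\bz_1,\qquad \bz_2-\tau^2\bz_1=\tau^4(\tau\bu_2-\bu_1).
\]
So (a)--(c) hold. Comparing coefficients gives $\dim F_1=\dim F_4=1$ and $F_5=\{0\}$, whence $(\lambda_1,\lambda_2)=(0,4)$.

The first components of $\cG_0$ are generated by $[\tau^2,\ 0]$ and $[0,\ \tau^5]$. Those of $\cG_4$ are generated by $[\tau,\ 0]$ and $[-1,\ \tau]$. The four resulting determinants are $0$, $\tau^3$, $-\tau^6$ and $\tau^5$. Hence $\gamma=3$ and $\kappa=1$. An optimal pair is
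\[
D=\begin{bmatrix}\tau^2&0\\ -1&\tau\end{bmatrix},\qquad N=\begin{bmatrix}\tau&1\\ 0&0\end{bmatrix},
\qquad\text{that is,}\qquad u_1=\dot y_1+\ddot y_2,\quad u_2=\dot u_1 .
\]
Direct cancellation, $u_1=\dot y_1+\ddot y_2$ and $u_2=\ddot y_1$, is also eliminating when realized with $D=\tau^2I$. However, it uses two chains and four differentiators. The optimal controller saves one of each by taking a derivative of higher order.
\end{example}

\section{Conclusion}\label{conc}

Partial impulse observability is the exact condition on the sensors for removing the impulses from a prescribed output of a regular plant by a descriptor controller, and two further normal rank inequalities cover general pencils. If the controller may not differentiate, sensors and actuators are also coupled through the inequalities \eqref{coupling}. When these fail but a descriptor controller exists, Theorem~\ref{main} gives the least number of chains and of differentiators required. We have not determined the least total order of an eliminating controller, nor when a static gain suffices outside the setting of Corollary~\ref{static}.

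\end{document}
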